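\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\title{Tight Approximation of Value-at-Risk Matchings\\ over Uncertain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an uncertain graph the reward of a matching is random, and a cautious user cares about its lower tail. We study the following problem.
\begin{quotation}
\noindent Given a failure probability $\alpha$, find a matching and the largest possible $t$ such that the reward of the matching falls below $t$ with probability at most $\alpha$.
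\end{quotation}
This $t$ is the value-at-risk. We determine how well it can be approximated when the edge rewards are independent and nonnegative, with explicitly given finite distributions. For every fixed $\eps>0$ we give a randomized polynomial-time $(\frac12-\eps)$-approximation. It never exceeds the failure probability $\alpha$, which is written in binary and may be exponentially small. No ratio above $\frac12$ is achievable in polynomial time unless W[1] has randomized fixed-parameter algorithms, even on bipartite graphs with $0/1$ rewards.

In the same model, the ratio improves to $1-\eps$ if the failure probability may be $(1+\eps)\alpha$. It is also $1-\eps$ for the conditional value-at-risk, with no relaxation of $\alpha$. One list of polynomially many matchings serves all three objectives at every $\alpha$. The main tool approximates the distribution of a matching's reward on a given bounded range, with a small shift in the values and \emph{relative} error in the probabilities.
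\end{abstract}

\section{Introduction}

Kidney exchanges, dating services and team formation all choose a matching before its edges reveal their worth. Tsourakakis, Sekar, Lam and Yang \cite{TSLY} modelled this by giving each edge an independent random reward. They observed that the matching of largest expected reward may pay nothing with substantial probability, and they asked for efficient risk-averse algorithms with provable guarantees. Their formulation maximizes the expected reward subject to a bound on the sum of the edges' standard deviations.

That sum is only a proxy for the chance of a bad outcome. Consider two edges with a common endpoint. The first pays $10$ with probability $0.9$ and otherwise pays $0$. The second pays $1$ with probability $0.99$ and otherwise pays $101$. The first has the larger mean and the smaller standard deviation, so no risk bound ever selects the second. Yet only the second guarantees a positive reward with $95\%$ confidence.

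The usual ways to measure a lower tail directly are the \emph{value-at-risk} $\VaR_\alpha$, the reward guaranteed except with probability $\alpha$, and the \emph{conditional value-at-risk} $\CVaR_\alpha$, the mean reward in the worst $\alpha$-fraction of outcomes. General approximation schemes for such objectives have additive error in the probability \cite{LD,LY}. They therefore relax the user's confidence level, and they are not polynomial when $\alpha$ is small. This leads to our question.

\begin{quotation}
\noindent How much reward can be guaranteed in polynomial time if the confidence level is arbitrary and must be met exactly?
\end{quotation}

We answer it for graphs whose rewards are independent, nonnegative and given by explicit finite distributions. This includes the weighted Bernoulli graphs of \cite{TSLY}. Our contributions are as follows.

\spara{Approximation algorithms.} For every fixed $\eps>0$ we give a randomized polynomial-time $(\frac12-\eps)$-approximation for $\VaR_\alpha$, where $\alpha$ is part of the input and is met exactly. We obtain ratio $1-\eps$ for $\VaR$ if $\alpha$ is relaxed to $(1+\eps)\alpha$, and ratio $1-\eps$ for $\CVaR_\alpha$ with no relaxation. The candidate matchings do not depend on $\alpha$ (Theorem~\ref{thm:main}). The degree of the polynomial grows quickly with $1/\eps$, so these results settle approximability and are not practical algorithms.

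\spara{Relative approximation of distributions.} For a given range $[0,T]$ we compute a polynomial-size list that contains a \emph{twin} of every matching. The two give each interval in that range the same probability up to a factor $1+\eps$, after the interval is widened by $\eps T$. This holds however small the probability is (Theorem~\ref{thm:twins}).

\spara{A matching lower bound.} Any ratio above $\frac12$ for $\VaR_\alpha$ is W[1]-hard, already for bipartite graphs with $0/1$ rewards (Theorem~\ref{thm:hard}). Insisting on the exact confidence level thus costs a factor of two. On hypergraphs of rank three, every positive ratio is NP-hard.

\section{Related Work}

\spara{Risk-averse matchings.} The formulation of \cite{TSLY} is an instance of budgeted matching, which has approximation schemes \cite{BBGS,DKS}. Nikolova \cite{Nik} gives approximation algorithms for objectives that depend only on the mean and the variance, as tail objectives do for Gaussian rewards. Lobo et al.\ \cite{LPCZ} optimize $\CVaR$ for multi-matchings by sampling. Aziz et al.\ \cite{AGLP} give an additive scheme for the probability that many edges of a matching succeed.

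\spara{Threshold probabilities.} The closest work is that of Li and Deshpande \cite{LD} and Li and Yuan \cite{LY}. For problems with an exact pseudopolynomial algorithm, including matching, they approximate threshold probabilities with additive error $\eps$ after moving the threshold slightly. To say anything at level $\alpha$ this needs $\eps<\alpha$, and the exponent of the running time then grows with $1/\alpha$. We follow their plan of describing a solution by a constant number of linear statistics and matching them with an exact algorithm; see also \cite{PY}. Our statistics are different, because they must control rare events. We know of no earlier constant-factor guarantee for matchings with general finite distributions that keeps $\alpha$ exact.

\spara{Chance-constrained knapsack.} Kleinberg, Rabani and Tardos \cite{KRT} obtain constant factors by relaxing the capacity or the overflow probability. Later approximation schemes relax the probability \cite{GI,BGK,De}. The separation of large from small values, and the use of moment generating functions for the small ones, come from this line of work.

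\spara{Parametric paths.} The recursion in our hardness proof is modelled on the lower bounds for parametric shortest paths of Carstensen \cite{Car} and Mulmuley and Shah \cite{MS}; see \cite{GR} for a detailed account.

\section{Model and Proposed Method}

\spara{Uncertain weighted graphs.} The input is a graph with $n$ vertices and $m$ edges. Each edge $e$ has a reward $X_e\ge0$, given by a finite list of rational values and probabilities. The rewards are independent. For a set $M$ of edges let
\[
X_M=\sum_{e\in M}X_e,\qquad F_M(t)=\Pr[X_M<t].
\]
Let $N\ge n+m$ bound the input length; we may assume that $N$ exceeds any given constant. Every event of positive probability has probability at least $2^{-N}$, and every nonzero value of $X_M$ lies in $[2^{-N},2^N]$.

\spara{Problem definition.} For $0<\alpha<1$ we wish to maximize, over all matchings $M$, one of
\begin{align}
\VaR_\alpha(M)&=\max\{t: F_M(t)\le\alpha\},\nonumber\\
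\CVaR_\alpha(M)&=\max_{t\ge0}\ \frac1\alpha\int_0^t(\alpha-F_M(x))\,dx
=\max_{t\ge 0}\Big(t-\frac{\E(t-X_M)_+}{\alpha}\Big).\label{eq:cvar}
\end{align}
The second is the standard formula of \cite{RU}, and its maximum is attained at $t=\VaR_\alpha(M)$.

\begin{theorem}\label{thm:main}
Fix $\eps>0$. Given an uncertain graph as above, a randomized polynomial-time algorithm outputs a list $\cL$ of matchings with the following property, with probability at least $1-2^{-N}$. For every $\alpha\in(0,1)$ and every matching $M$ there are $M_1,M_2,M_3\in\cL$ such that
\begin{enumerate}
\item[(i)] $\VaR_\alpha(M_1)\ge(\frac12-\eps)\VaR_\alpha(M)$;
\item[(ii)] $\VaR_{(1+\eps)\alpha}(M_2)\ge(1-\eps)\VaR_\alpha(M)$, provided $(1+\eps)\alpha<1$;
\item[(iii)] $\CVaR_\alpha(M_3)\ge(1-\eps)\CVaR_\alpha(M)$.
\end{enumerate}
Given $\alpha$ in binary, members of $\cL$ that meet these guarantees against all $M$ can be selected in polynomial time.
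\end{theorem}

\spara{Two tools from matching theory.} We use the following results as black boxes.

\begin{fact}[\cite{MVV,CGM}]\label{f:exact}
Fix $d$. Suppose each edge has an integer vector in $[-U,U]^d$. In randomized time polynomial in $n$ and $U$ one can find, for every vector that is the sum over some matching, one matching with that sum.
\end{fact}

The cited papers treat perfect matchings and a single weight. To reduce to that case, pack the coordinates into one integer, add a zero-weight copy of the graph, and join each vertex to its copy by a zero-weight edge. Repetition makes the failure probability exponentially small, and we do not mention it again.

\begin{fact}[\cite{Edm}]\label{f:dual}
Given rational edge weights $\ell$, one can compute in polynomial time a maximum-weight matching, numbers $\lambda_1,\dots,\lambda_k\ge0$ with $k\le m+2n$, and affine functions $\sigma_1,\dots,\sigma_k$, such that every matching $M$ satisfies
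\[
\mathrm{gap}(M):=\max_{M'}\ell(M')-\ell(M)=\sum_i\lambda_i\sigma_i(M).
\]
Each $\sigma_i$ has edge coefficients in $\{0,\pm1\}$ and takes values in $\{0,\dots,n\}$ on matchings.
\end{fact}

Here the $\sigma_i$ are slacks of nonnegativity, degree and odd-set constraints, and $\lambda$ is an optimal dual solution. We can also minimize $\prod_{e\in M}r_e$ exactly, for rationals $r_e\in[0,1]$. If some $r_e$ is zero, take that edge. Otherwise use the weights $\ln(1/r_e)$, computed to polynomially many bits, which is enough to separate distinct products.

\spara{Twins.} For an interval $I$, let $I^r=\{x+u:x\in I,\ |u|\le r\}$.

\begin{definition}
Matchings $M,M'$ are \emph{$(\eps,T)$-twins} if, for every interval $I\subseteq[0,T]$,
\[
\Pr[X_M\in I]\le(1+\eps)\Pr[X_{M'}\in I^{\eps T}]
\quad\text{and}\quad
\Pr[X_{M'}\in I]\le(1+\eps)\Pr[X_{M}\in I^{\eps T}].
\]
\end{definition}

\begin{theorem}\label{thm:twins}
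Fix $0<\eps\le\frac12$. Given the rewards $X$, a rational $T>0$ and polynomially bounded integer edge weights $g$, one can compute in randomized polynomial time a list $\textsc{Twins}(X,\eps,T,g)$ that contains, for every matching $M$, an $(\eps,T)$-twin $M'$ with $g(M')=g(M)$.
\end{theorem}

An outcome with $X_M\le T$ contains only a constant number of large rewards. We handle these with the next lemma, and we handle the small rewards by exponential tilting. For a monomial $z^\tau$, write $[z^\tau]$ for its coefficient.

\begin{lemma}\label{lem:coef}
Let $K$ be disjoint from $R\cup R'$, and let each element $e$ of these finite sets have a nonnegative vector $(b_{ec})_c$. Let $0<\delta<1$, $D\ge1$ and $L\ge D+D^2/\delta$. Suppose that for each coordinate $c$ there is $\beta_c\ge0$ such that
\begin{itemize}
\item at least $L$ elements of $K$ have $b_{ec}\ge\beta_c$;
\item every element of $R\cup R'$ has $b_{ec}\le\beta_c$;
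\item $\sum_{e\in R}b_{ec}\le\beta_c+\sum_{e\in R'}b_{ec}$.
\end{itemize}
Then, for every monomial $z^\tau$ of degree at most $D$,
\[
(1-\delta)\,[z^\tau]\prod_{e\in K\cup R}\Big(1+\sum_cb_{ec}z_c\Big)\le[z^\tau]\prod_{e\in K\cup R'}\Big(1+\sum_cb_{ec}z_c\Big).
\]
\end{lemma}

\begin{proof}
Write $z^\tau=z_{c_1}\cdots z_{c_d}$, and give a sequence $(e_1,\dots,e_d)$ the weight $\prod_ib_{e_ic_i}$. Up to the common factor $\prod_c\tau_c!$, the two coefficients are the total weights of the repetition-free sequences over $K\cup R$ and over $K\cup R'$.

Add an element $\circ$ with vector $\beta$. Let $W$ be the total weight of the sequences over $K\cup R'\cup\{\circ\}$ in which no element of $K$ is repeated. If we sum over the entries outside $K$, the third hypothesis shows that the sequences counted on the left weigh at most $W$.

Call position $i$ \emph{bad} if it holds $\circ$, or an element of $R'$ that also occurs elsewhere. We can replace a bad entry by any of at least $L-D$ unused elements of $K$ without decreasing the weight. For fixed $i$, each resulting sequence arises from at most $D$ originals, since the replaced entry was $\circ$ or one of the other entries. So the sequences that are bad at $i$ weigh at most $DW/(L-D)$, and those with any bad position weigh at most $\delta W$. The remaining sequences are those counted on the right.
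\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twins}]
Scale the rewards so that $T=1$, and set
\[
\delta=\eps/20,\quad \eta=\delta^3/2,\quad D=\lfloor1/\eta\rfloor,\quad L=\lceil D+D^2/\delta\rceil,\quad \theta^*=\lceil2N/\delta\rceil.
\]
Until the last step, we modify each reward by setting it to $0$ with probability $2^{-3N}$, independently. Call a reward \emph{small} if it is below $\eta$.

\smallskip\noindent\emph{Step 1: tilts.} For real $\theta$ let $s_e(\theta)=\E[e^{\theta X_e};X_e<\eta]>0$. Let $\E_\theta$ denote expectation when the rewards are independent and $X_e$ has density $e^{\theta x}\mathbf 1[x<\eta]/s_e(\theta)$ with respect to its own law. Put $\mu_e(\theta)=\E_\theta X_e$. Then $\mu_e=(\ln s_e)'$, and $\mu_e'$ is the tilted variance, so
\begin{equation}\label{eq:var}
0\le\mu_e'(\theta)\le\eta\,\mu_e(\theta).
\end{equation}
For a set $B$ of edges write $s_B=\prod_{e\in B}s_e$ and $\mu_B=\sum_{e\in B}\mu_e$. For an interval $J$,
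\begin{equation}\label{eq:tilt}
P_B(J):=\Pr[\text{all rewards in $B$ are small and }X_B\in J]=s_B(\theta)\,\E_\theta[e^{-\theta X_B};X_B\in J].
\end{equation}

Fix a matching $M$. We choose a set $\Theta$ of integers in $[-\theta^*,\theta^*]$. It contains $0$ and $\pm\theta^*$. For each multiple $i\delta\in(0,4]$, it also contains the least $\theta$ in the range with $\mu_M(\theta)\ge i\delta$, together with $\theta-1$, whenever these exist in the range. Thus $|\Theta|\le3+8/\delta$, and
\begin{equation}\label{eq:step}
\theta<\theta'\text{ consecutive in }\Theta,\ \ \mu_M(\theta)\le3\quad\Longrightarrow\quad\mu_M(\theta')-\mu_M(\theta)\le\delta.
\end{equation}
Indeed, a larger increase would cross one of the levels $i\delta$ and so force $\theta'=\theta+1$. But then \eqref{eq:var} bounds the increase by $3(e^\eta-1)\le\delta$.

\smallskip\noindent\emph{Step 2: the list.} Give each edge a \emph{profile} $\pi$, consisting of multiples $\pi(\theta)$ of $\delta/D$ with $|\pi(\theta)-\mu_e(\theta)|\le\delta/D$ for all $\theta\in\Theta$. Partition $[\eta,1]$ into constantly many \emph{ranges} of length at most $\delta/D$. A \emph{class} $c$ is a pair of a range and a profile $\pi_c$; there are constantly many classes. Let $p_{ec}$ be the probability that $X_e$ lies in the range of $c$ if $e$ has profile $\pi_c$, and $0$ otherwise. Let $b_{ec\theta}$ be a rational number within a factor $e^{\pm\delta/D}$ of $p_{ec}/s_e(\theta)$.

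All matchings with fewer than $L$ edges go into the list, so assume $|M|\ge L$. For each pair $(c,\theta)$ take the $L$ edges of $M$ with the largest $b_{ec\theta}$, and let $\beta_{c\theta}$ be the least of these $L$ values. Let $K$ be the union of these sets. Call an edge \emph{allowed} if it shares no vertex with $K$ and $b_{ec\theta}\le\beta_{c\theta}$ for all $(c,\theta)$. All edges of $M\setminus K$ are allowed. Give each allowed edge the following integer coordinates:
\begin{itemize}
\item $g_e$;
\item for each $\theta\in\Theta$, integers within $1$ of $(n/\delta)\mu_e(\theta)$ and of $(n/\delta)\ln s_e(\theta)$;
\item for each $(c,\theta)$, the integer $\lfloor nb_{ec\theta}/\beta_{c\theta}\rfloor$, or $0$ if $\beta_{c\theta}=0$.
\end{itemize}
There are constantly many coordinates, and they are polynomially bounded and computable in polynomial time. There are polynomially many possibilities for $\Theta$ and $K$, and these determine $\beta$. For each possibility the algorithm applies Fact~\ref{f:exact} to the allowed edges, adds $K$ to each matching found, and lists the result.

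The list therefore contains a matching $M'\supseteq K$ such that $M'\setminus K$ consists of allowed edges and has the same coordinate sums as $M\setminus K$. In particular $g(M')=g(M)$. For each $\theta\in\Theta$, the sums of $\mu_e(\theta)$ over $M$ and $M'$ differ by at most $\delta$, and so do the sums of $\ln s_e(\theta)$. The sums of $b_{ec\theta}$ differ by at most $\beta_{c\theta}$.

\smallskip\noindent\emph{Step 3: large rewards.} Let $(M_1,M_2)$ be $(M,M')$ in either order. A \emph{configuration} of $M_i$ is a set $A\subseteq M_i$ of at most $D$ edges, with a class $c(e)$ for each $e\in A$, such that $p(A):=\prod_{e\in A}p_{e,c(e)}>0$. It stands for the event that the rewards of $A$ lie in their ranges and all other rewards of $M_i$ are small. These events are disjoint, and they cover the event $X_{M_i}\le1$. The \emph{pattern} $\tau$ of a configuration is its multiset of classes. Summing over the configurations of $M_i$ with pattern $\tau$, define
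\[
H_{\tau\theta}(M_i)=\sum_Ap(A)\,s_{M_i\setminus A}(\theta)
=s_{M_i}(\theta)\,[z^\tau]\prod_{e\in M_i}\Big(1+\sum_c\frac{p_{ec}}{s_e(\theta)}z_c\Big).
\]
By Lemma~\ref{lem:coef} and Step 2, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:H}
H_{\tau\theta}(M_1)\le e^{3\delta}(1-\delta)^{-1}H_{\tau\theta}(M_2).
\end{equation}

\smallskip\noindent\emph{Step 4: small rewards.} Let $I=[x_1,x_2]\subseteq[0,1]$, and let $\tau$ be a pattern that occurs in $M_1$. Let $v$ be the sum of the left endpoints of its ranges, and set
\[
J=[y_1,y_2]=[x_1-v-\delta,\ x_2-v].
\]
In a configuration with pattern $\tau$, the large rewards add up to a number in $[v,v+\delta]$. So if the total is in $I$, the small rewards sum to a point of $J$. Conversely, if they sum to a point of $J^{9\delta}$, the total is in $I^{10\delta}$.

Put $\nu(\theta)=\mu_M(\theta)-\sum_{c\in\tau}\pi_c(\theta)$. For every configuration $A$ of $M_1$ or $M_2$ with pattern $\tau$, the set $B$ of its remaining edges satisfies
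\begin{equation}\label{eq:nu}
|\mu_B(\theta)-\nu(\theta)|\le2\delta\qquad(\theta\in\Theta).
\end{equation}
Also $\mu_M(\theta)\le\nu(\theta)+1+\delta$, and $\mu_A$ is nondecreasing. So by \eqref{eq:step}, whenever $\nu(\theta)\le1+3\delta$, the value of $\nu$ at the next point of $\Theta$ is at most $\nu(\theta)+3\delta$.

We choose $\theta\in\Theta$ and a number $y$, depending only on $\tau$ and $I$.
\begin{enumerate}
\item[(a)] If $\nu(0)\le y_1-3\delta$, let $y=y_1$ and take the largest $\theta\ge0$ with $\nu(\theta)\le y_1-3\delta$.
\item[(b)] If $\nu(0)\ge y_2+3\delta$, let $y=y_2$ and take the smallest $\theta\le0$ with $\nu(\theta)\ge y_2+3\delta$.
\item[(c)] Otherwise let $\theta=y=0$.
\end{enumerate}
In all three cases $\theta x\ge\theta y$ for $x\in J$. By \eqref{eq:tilt},
\begin{equation}\label{eq:up}
P_B(J)\le s_B(\theta)e^{-\theta y}.
\end{equation}
Furthermore, \eqref{eq:nu} gives
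\begin{equation}\label{eq:side}
\theta\mu_B(\theta)+|\theta|\delta\le\theta y.
\end{equation}

Suppose first that $|\theta|=\theta^*$. Convexity of $\ln s_B$ gives $s_B(\theta)\le s_B(0)e^{\theta\mu_B(\theta)}$. Then \eqref{eq:up} and \eqref{eq:side} give $P_B(J)\le s_B(0)e^{-\delta\theta^*}\le2^{-2N}s_B(0)$. The numbers $p(A)s_B(0)$ are probabilities of disjoint events. Hence all patterns of this kind together contribute at most $2^{-2N}$ to $\Pr[X_{M_1}\in I]$.

Now suppose that $|\theta|<\theta^*$. The choice of $\theta$ and the bound on the increments of $\nu$ give $\nu(\theta)\in J^{6\delta}$. So $\mu_B(\theta)\le2$, and the window $[\mu_B(\theta)-\delta,\mu_B(\theta)+\delta]$ lies in $J^{9\delta}$. By \eqref{eq:var}, the tilted variance of $X_B$ is at most $2\eta=\delta^3$. By Chebyshev's inequality, the window has tilted probability at least $1-\delta$. On the window we have $\theta X_B\le\theta y$, by \eqref{eq:side}. Therefore
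\begin{equation}\label{eq:low}
P_B(J^{9\delta})\ge(1-\delta)s_B(\theta)e^{-\theta y}.
\end{equation}
By \eqref{eq:up}, pattern $\tau$ contributes at most $e^{-\theta y}H_{\tau\theta}(M_1)$ to $\Pr[X_{M_1}\in I]$. By \eqref{eq:low}, it contributes at least $(1-\delta)e^{-\theta y}H_{\tau\theta}(M_2)$ to $\Pr[X_{M_2}\in I^{10\delta}]$.

\smallskip\noindent\emph{Step 5: summing.} Sum over the patterns and use \eqref{eq:H}. Undoing the modification of the rewards changes each probability by at most $n2^{-3N}$. For the original rewards we obtain
\[
\Pr[X_{M_1}\in I]\le e^{3\delta}(1-\delta)^{-2}\Pr[X_{M_2}\in I^{10\delta}]+2^{1-2N}.
\]
If the left side is nonzero it is at least $2^{-N}$, and the last term is then at most $\delta$ times the left side. Since $e^{3\delta}(1-\delta)^{-3}\le1+\eps$, the required inequality follows. Since $10\delta<\eps$, passing to the closure covers intervals that are not closed.
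\end{proof}

\spara{Algorithm.} Twins lose a factor $1+\eps$ in probability. To meet $\alpha$ exactly we must win that factor back, or else work to much higher precision. The next lemma provides that precision for matchings that nearly maximize a linear objective. It is a form of reduced-cost fixing.

\begin{lemma}\label{lem:round}
Given rational edge weights $\ell$ and a rational $\Delta>0$, one can compute in polynomial time integer edge weights $g$, bounded by a polynomial in $n$, with the following property. If $\mathrm{gap}(M)\le4\Delta$ and $g(M')=g(M)$, then $\ell(M')\ge\ell(M)-\Delta/100$.
\end{lemma}

\begin{proof}
Apply Fact~\ref{f:dual}. Put $\xi=\Delta/(100kn)$ and $\bar\lambda_i=\lceil\min(\lambda_i,5\Delta)/\xi\rceil$. Let $g$ be the linear part of $\sum_i\bar\lambda_i\sigma_i$. If $g(M')=g(M)$, then
\[
\sum_i\min(\lambda_i,5\Delta)\,\sigma_i(M')\le\xi\sum_i\bar\lambda_i\sigma_i(M)\le\mathrm{gap}(M)+\Delta/100<5\Delta.
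\]
The $\sigma_i(M')$ are nonnegative integers, so they vanish whenever $\lambda_i\ge5\Delta$. The left side is therefore equal to $\mathrm{gap}(M')$.
\end{proof}

For a threshold $a>0$ define
\[
q_e=\Pr[X_e<a],\qquad Q(M)=\prod_{e\in M}q_e,\qquad \Pi(M)=\prod_{e\in M}\E(1-X_e/a)_+.
\]
If $q_e>0$, let $Y_e$ be $X_e$ conditioned on $X_e<a$, with the $Y_e$ independent. When these variables are defined on $M$,
\begin{equation}\label{eq:cond}
F_M(t)\ge Q(M)\Pr[Y_M<t],\quad\text{with equality for }t\le a.
\end{equation}
Algorithm~\ref{alg} builds the list. We analyze it for $\eps\le1/44$, with errors $O(\eps)$, and rescale $\eps$ at the end.

\begin{algorithm}[ht]
\caption{A list of matchings for all confidence levels}\label{alg}
\begin{algorithmic}[1]
\FOR{each power of two $T\in[2^{-N-2},2^N]$}
\STATE add $\textsc{Twins}(X,\eps^2/6,T,0)$ to $\cL$
\ENDFOR
\FOR{each power $a$ of $1+\eps$ in $[2^{-N-2},2^N]$}
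\STATE add to $\cL$ a matching that minimizes $Q$ and a matching that minimizes $\Pi$
\IF{all $q_e>0$}
\STATE compute rationals $\ell_e$ within $2^{-N}/(1000n)$ of $\ln(1/q_e)$
\FOR{each power of two $\Delta\in[2^{-N},1]$}
\STATE obtain $g$ from Lemma~\ref{lem:round}, and add $\textsc{Twins}(Y,\eps/2000,2000a,g)$ to $\cL$
\ENDFOR
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\spara{Value-at-risk with relaxed confidence.} Let $M$ be a matching and $t\in[2^{-N-2},2^N]$. Take the power of two $T\in[t,2t)$, and the twin $M'$ of $M$ from line 2. The interval $I=[0,(1-\eps)t)$ gives
\begin{equation}\label{eq:relaxed}
F_{M'}((1-\eps)t)\le(1+\eps)F_M(t).
\end{equation}
A nonzero $\VaR_\alpha(M)$ is a possible value of $X_M$, so it lies in this range of $t$. This proves part (ii) of Theorem~\ref{thm:main}.

\spara{$(\frac12-\eps)$-approximation with exact confidence.} The factor two comes from the following observation. A sum of independent terms, each smaller than $a$, must put mass in every window of width $a$ that has mass on both sides of it.

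\begin{lemma}\label{lem:window}
Let $Y$ be a finite sum of independent variables $Y_e\in[0,1)$. For $u\ge0$,
\[
\Pr[u\le Y<u+1]\ \ge\ \frac{\Pr[Y<u]\,\Pr[Y\ge u+1]}{u+1+\E Y}.
\]
\end{lemma}

\begin{proof}
Let $W=[u,u+1)$ and $f(y)=\min(1,(y-u)_+)$. The variance of $f(Y)$ is at least the numerator above. Obtain $Y^{(e)}$ by replacing $Y_e$ with an independent copy $Y'_e$. Since $|Y-Y^{(e)}|<1$, we have $f(Y)=f(Y^{(e)})$ unless $Y$ or $Y^{(e)}$ lies in $W$. The Efron--Stein inequality \cite{Ste} and symmetry give
\begin{align*}
\mathrm{Var}\,f(Y)&\le\tfrac12\sum_e\E\big(f(Y)-f(Y^{(e)})\big)^2\le\sum_e\E\big[(Y_e-Y_e')^2;\,Y\in W\big]\\
&\le\sum_e\E\big[Y_e+Y_e';\,Y\in W\big]\le(u+1+\E Y)\Pr[Y\in W].\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:half}
For every threshold $a$ of Algorithm~\ref{alg} and every matching $M$, some $M'\in\cL$ satisfies
\[
F_{M'}((1-\eps)a)\le F_M((2+\eps)a).
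\]
\end{lemma}

\begin{proof}
If some $q_e=0$, the minimizer of $Q$ makes the left side zero. Assume otherwise, and measure rewards in units of $a$, so that $a=1$. Let
\[
h=\Pr[Y_M\ge2+\eps].
\]
If $\E Y_M>9$, some $B\subseteq M$ has $\E Y_B\in[8,9]$. The variance of $Y_B$ is at most its mean, so Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr[Y_B\ge3]\ge16/25.
\end{equation}

\emph{Case 1: $h\ge1/4$.} There is $B\subseteq M$ with $\E Y_B\le9$ and $\Pr[Y_B\ge2]\ge1/4$: take $M$ itself or the set in \eqref{eq:cheb}. Condition on $Y_{M\setminus B}=y<1$, and apply Lemma~\ref{lem:window} to $Y_B$ with $u=1-y$. Averaging over $y$ gives
\[
\Pr[1\le Y_M<2]\ge\tfrac1{44}\Pr[Y_M<1].
\]
By \eqref{eq:cond}, $F_M(2)\ge\frac{45}{44}F_M(1)$. Since $\eps\le1/44$, the matching from \eqref{eq:relaxed} with $t=a$ has the required property.

\emph{Case 2: $h<1/4$.} By \eqref{eq:cond}, it suffices to find $M'\in\cL$ with
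\begin{equation}\label{eq:goal}
Q(M')\Pr[Y_{M'}<1]\le Q(M)(1-h).
\end{equation}
The minimizer of $Q$ satisfies this, unless $\min Q>Q(M)(1-h)$. Assume the latter. Then $h>0$, so $h\ge2^{-N}$, and
\[
\mathrm{gap}(M)\le-\ln(1-h)+h/1000\le2h.
\]
Take the power of two $\Delta\in(h/2,h]$, and the twin $M'$ of $M$ from line 9. Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:Q}
Q(M')\le Q(M)\,e^{h/100+h/1000}.
\end{equation}

We now show that the second factor in \eqref{eq:goal} makes up for this loss. By \eqref{eq:cheb}, $\E Y_M\le9$. We claim that
\[
\Pr[1+\eps\le Y_M<2+\eps]\ge h/24.
\]
If $\Pr[Y_M<1+\eps]\ge1/2$, this is Lemma~\ref{lem:window} with $u=1+\eps$. Otherwise the left side is at least $1/4$. Hence $\Pr[Y_M\ge1+\eps]\ge\frac{25}{24}h$.

Reveal the terms of $Y_M$ in order. When the partial sum first reaches $1+\eps$, it is below $3$. The remaining terms are independent of the past, and by Markov's inequality their sum exceeds $1997$ with probability at most $9/1997<1/200$. So $I=[1+\eps,2000]$ has
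\[
\Pr[Y_M\in I]\ge\tfrac{199}{200}\cdot\tfrac{25}{24}\,h.
\]
The twin property widens $I$ by $\eps$ and loses a factor $1+\eps/2000$. Thus $\Pr[Y_{M'}\ge1]\ge1.03h$, and
\[
\Pr[Y_{M'}<1]\le1-1.03h\le(1-h)e^{-0.03h}.
\]
Together with \eqref{eq:Q}, this proves \eqref{eq:goal}.
\end{proof}

Let $t=\VaR_\alpha(M)>0$, and take the largest threshold $a\le t/(2+\eps)$. Lemma~\ref{lem:half} gives $F_{M'}((1-\eps)a)\le F_M(t)\le\alpha$. Hence
\[
\VaR_\alpha(M')\ge\frac{(1-\eps)t}{(1+\eps)(2+\eps)}\ge(\tfrac12-2\eps)t,
\]
which proves part (i).

\spara{$(1-\eps)$-approximation for the conditional value-at-risk.} Let $C=\CVaR_\alpha(M)>0$, let $t=\VaR_\alpha(M)\ge C$, and put $\gamma=C/t$. On $[0,t]$ the function $\alpha-F_M$ is nonnegative and nonincreasing, and its integral is $\alpha C$.

\emph{Case 1: $\gamma\ge\eps/2$.} Put $\eps'=\eps^2/6$, and take the twin $M'$ from line 2 with $T\in[t,2t)$. For $x\le t-\eps'T$ we have $F_{M'}(x)\le F_M(x+\eps'T)+\eps'\alpha$. Using the upper limit $t-\eps'T$ in \eqref{eq:cvar} gives
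\[
\CVaR_\alpha(M')\ge C-\eps'T-\eps't\ge C-3\eps't\ge(1-\eps)C.
\]

\emph{Case 2: $\gamma<\eps/2$.} Here we show that the objective is almost a product over the edges. Take a threshold $a\in[(1-2\eps)t,(1-\eps)t]$. By monotonicity, $\eps t(\alpha-F_M(\eps t))\le\alpha\gamma t$, so $F_M(\eps t)\ge\alpha/2$. In particular $q_e>0$ for all $e\in M$. Put $\rho=\E Y_M/a$. Then
\[
\alpha\gamma t\ge\int_0^t(F_M(t)-F_M(x))\,dx=\E[X_M;X_M<t]\ge\sum_{e\in M}\E[X_e;X_e<a]\,F_{M\setminus e}(\eps t)\ge\rho a\,F_M(\eps t).
\]
The last step uses $F_M(\eps t)\le q_eF_{M\setminus e}(\eps t)$. Hence $\rho\le4\gamma\le1/2$. Moreover,
\[
Q(M)(1-\rho)\le\E(1-X_M/a)_+\le F_M(a)\le\alpha,
\]
so $Q(M)\le2\alpha$. It follows that
\[
\Pi(M)=Q(M)\prod_{e\in M}(1-\E Y_e/a)\le Q(M)(1-\rho+\rho^2/2)\le\E(1-X_M/a)_+ +16\alpha\gamma^2.
\]
Let $M'$ minimize $\Pi$. Since $(1-\sum x_e)_+\le\prod(1-x_e)_+$ for $x_e\ge0$, we have $\E(1-X_{M'}/a)_+\le\Pi(M')\le\Pi(M)$. Using the upper limit $a$ in \eqref{eq:cvar},
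\[
\CVaR_\alpha(M')\ge\frac1\alpha\int_0^a(\alpha-F_M(x))\,dx-16\gamma^2a\ge\frac at\,C-16\gamma C\ge(1-10\eps)C.
\]
This proves part (iii).

\spara{Running time and selection.} Algorithm~\ref{alg} makes polynomially many calls to polynomial-time routines. It remains to compare the members of $\cL$. For each one, add its rewards one at a time, and round every nonzero partial sum down to a power of $1+\eps/n$. The result $\tilde X$ satisfies $(1-\eps)X_M\le\tilde X\le X_M$ in every outcome. It takes polynomially many values, so dynamic programming computes its distribution exactly. Both objectives are monotone and positively homogeneous. Selecting by $\tilde X$ therefore loses only a factor $1-\eps$ in value, and it does not change the confidence level. Rescaling $\eps$ completes the proof of Theorem~\ref{thm:main}.\qed

\section{Hardness Results}

\begin{theorem}\label{thm:hard}
Suppose a polynomial-time algorithm approximates the maximum of $\VaR_\alpha$ within a ratio greater than $\frac12$, where $\alpha$ is given in binary, the graph is bipartite and all rewards are in $\{0,1\}$. Then $\mathrm{FPT}=\mathrm{W}[1]$. If the algorithm is randomized, then every problem in $\mathrm{W}[1]$ has a randomized fixed-parameter algorithm.
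\end{theorem}

We reduce from $k$-Clique, which is W[1]-complete \cite{DF}. The first step encodes it as a question about paths.

\begin{lemma}\label{lem:paths}
Given a graph $H$ on $\nu$ vertices and $k\ge3$, one can construct in time $f(k)\nu^{O(1)}$ a layered acyclic digraph, with a source, a sink and integer arc labels $x,y$, that has the following property. Every source--sink path $P$ has $y(P)\ge x(P)^2$, and equality holds for some path if and only if $H$ has a $k$-clique.
\end{lemma}

\begin{proof}
Let the alphabet $\Sigma\subseteq\{1,\dots,\nu\}^2$ consist of the ordered pairs of adjacent vertices; we may assume it is nonempty. Let $d=\binom k2$. A tuple $v=(v_1,\dots,v_d)\in\Sigma^d$ proposes an edge for each pair of clique vertices. Let $q(v)$ be the sum of the squared differences of the coordinates that should name the same vertex. Then $q\ge0$ is an integer quadratic polynomial, and it has a zero in $\Sigma^d$ exactly when $H$ has a $k$-clique.

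Define sequences of \emph{levels} by $S_1=(1)$ and $S_c=(S_{c-1},c,S_{c-1})$. A word $z\in\Sigma^{2^c-1}$ is \emph{honest} if positions of the same level in $S_c$ carry the same letter. An honest word encodes a tuple $(v_1,\dots,v_c)$. An \emph{offset} is a vector $b\in\{0,\dots,(2^d-2^c)\nu\}^2$. Put $\kappa_i=b+z_1+\dots+z_{i-1}$. A \emph{score} is a function of the form
\[
\sum_i\phi_i(\kappa_i,z_i),
\]
where the $\phi_i$ are integer polynomials of degree at most two. The two halves of a word inherit valid offsets, and a score of either half is a score of the whole word.

\smallskip\noindent\emph{Claim 1. Every integer polynomial of degree at most two in $v_1,\dots,v_c$ agrees with some score on all honest words, for all offsets.}

We use induction on $c$. A monomial in a single letter is a score. A monomial that avoids $v_c$ is handled in the first half. There remains the product of coordinate $r$ of $v_c$ with coordinate $r'$ of $v_j$, for $j<c$. Take a position $i$ of level $j$ in the first half, and let $i'=i+2^{c-1}$. On an honest word, $\kappa_{i'}-\kappa_i=v_c+\Lambda$, where $\Lambda$ is a fixed integer combination of $v_1,\dots,v_{c-1}$. With superscripts denoting coordinates,
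\[
\kappa_{i'}^{r}z_{i'}^{r'}-\kappa_i^{r}z_i^{r'}=v_c^{r}v_j^{r'}+\Lambda^{r}v_j^{r'}.
\]
The left side is a score, and the last term is handled by induction.

\smallskip\noindent\emph{Claim 2. There are scores $x_c,y_c$ and an integer linear form $s_c$, injective on $\Sigma^c$, such that the following holds for all offsets. On honest words $x_c=s_c(v)$ and $y_c=s_c(v)^2$. On all other words $y_c\ge x_c^2+1$.}

For a letter $z$ write $\langle z\rangle=\nu z^1+z^2$. For $c=1$ take $x_1=\langle z_1\rangle$ and $y_1=x_1^2$. For $c>1$, let $(x',y')$ and $(x'',y'')$ be the scores $(x_{c-1},y_{c-1})$ of the two halves. Put $A=x'+x''$ and $B=2y'+2y''$. Then
\[
B-A^2=2(y'-x'^2)+2(y''-x''^2)+(x'-x'')^2,
\]
which is $0$ on honest words and at least $1$ on all others. Let $u=\langle z\rangle$ for the middle letter $z$. By Claim 1, some score $Z$ equals $Au=2s_{c-1}(v)\langle v_c\rangle$ on honest words. Take an integer $W$ larger than $\nu^2+\nu$ and than every value of $2|Z-Au|$, and set
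\[
x_c=WA+u,\qquad y_c=W^2B+2WZ+u^2,\qquad s_c=2Ws_{c-1}+\langle v_c\rangle.
\]
Then $y_c-x_c^2=W^2(B-A^2)+2W(Z-Au)$, and the claim follows.

\smallskip
Finally, let $Z_q$ be a score that agrees with $q$ on honest words, and take an integer $W$ larger than every value of $|Z_q|$. Put $x=Wx_d$ and $y=W^2y_d+Z_q$. Then $y-x^2$ equals $q(v)$ on honest words, and is at least $1$ on all others. Each $W$ can be chosen from the sizes of the coefficients, so all numbers have $2^{O(d)}\log\nu$ bits.

The digraph has a node $(i,\kappa)$ for each position $i$ and each possible running sum $\kappa$. For each letter $z$, it has an arc from $(i,\kappa)$ to $(i+1,\kappa+z)$, labelled by the $i$th terms of $x$ and $y$. The source is $(1,0)$, and the nodes after the last position are merged into the sink. Source--sink paths correspond to words.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
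Take the digraph of Lemma~\ref{lem:paths}, whose source--sink paths all have the same number $r$ of arcs, and subdivide every arc once. Form a bipartite graph with a vertex $u^+$ for each node other than the sink, and a vertex $u^-$ for each node other than the source. It has an edge $u^+w^-$ for each half-arc $uw$, and an \emph{idle} edge $u^+u^-$ for each inner node. Since the digraph is acyclic, perfect matchings correspond to source--sink paths. Let $h$ be the size of a perfect matching.

Let edge $e$ pay $1$ with probability $1-1/c_e$, and $0$ otherwise. Then
\begin{equation}\label{eq:two}
F_M(2)=\frac{1+\sum_{e\in M}(c_e-1)}{\prod_{e\in M}c_e}.
\end{equation}
Put $C=8h3^h$. Start with $c_e=C$ on the idle edges, and with the values $C$ and $2C$ on the two halves of each arc. For every perfect matching, the numerator of \eqref{eq:two} is then $A_0=1+(h+r)C-h$, and the ratio is $\alpha_0=A_0/(2^rC^h)$.

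Now perturb the values $c',c''$ on the halves of an arc with labels $x_e,y_e$ so that
\[
c'+c''=3C+A_0\xi x_e,\qquad c'c''=2C^2\exp(\xi x_e-\xi^2y_e/2).
\]
For a small enough rational $\xi>0$ with polynomially many bits, these equations have real solutions within $1$ of $C$ and $2C$. For the perfect matching of a path $P$, \eqref{eq:two} becomes
\[
\ln\frac{F_M(2)}{\alpha_0}=\ln(1+\xi x(P))-\xi x(P)+\frac{\xi^2y(P)}2=\frac{\xi^2}2\big(y(P)-x(P)^2\big)+O(\xi^3|x(P)|^3).
\]
Choose $\xi$ small enough, and round the $c_e$ to rationals with polynomially many bits, so that the total error in this expression is at most $\xi^2/10$ for every path. Set $\alpha=\alpha_0(1+\xi^2/4)$. A perfect matching then has $F_M(2)\le\alpha$ if and only if its path has $y(P)=x(P)^2$.

No other matching qualifies. We have $\alpha\le4hC^{1-h}<1$, which excludes the empty matching. A nonempty matching with fewer than $h$ edges has $F_M(2)\ge(C/2)/(3C)^{h-1}>\alpha$, by \eqref{eq:two} and the choice of $C$.

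So the maximum of $\VaR_\alpha$ is at least $2$ if $H$ has a $k$-clique, and at most $1$ otherwise. The values of $\VaR_\alpha$ are integers here. In the first case, an algorithm with ratio above $\frac12$ must therefore return a matching with $F_M(2)\le\alpha$, which we can check by \eqref{eq:two}. This decides $k$-Clique in time $f'(k)\nu^{O(1)}$.
\end{proof}

\spara{Remark on hypergraphs.} Theorem~\ref{thm:main} does not extend to hypergraphs unless NP has randomized polynomial-time algorithms. Take a $3$-uniform hypergraph on $3h$ vertices. Let each hyperedge pay $1$ with probability $\frac12$ and $0$ otherwise, and set $\alpha=\frac32\cdot2^{-h}$. A matching $M$ has $\Pr[X_M=0]=2^{-|M|}$. So $\VaR_\alpha(M)$ and $\CVaR_\alpha(M)$ are positive if $M$ is perfect, and zero otherwise. Deciding whether a perfect matching exists is NP-complete \cite{Karp}.

\section{Conclusion}

For graphs with independent, nonnegative, explicitly given finite rewards, the value-at-risk of a matching can be approximated within every constant ratio below $\frac12$ in randomized polynomial time. No ratio above $\frac12$ is possible unless W[1] has randomized fixed-parameter algorithms. The loss disappears if the failure probability is relaxed by a factor $1+\eps$, or if the objective is the conditional value-at-risk.

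Several questions remain. Can the exponent of the running time be made independent of $\eps$? Can the algorithms be derandomized without derandomizing exact matching? Is the ratio $\frac12$ itself attainable?

\end{document}
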